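# Variable importances in totally randomized trees: a short proof through oblivious trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Louppe, Wehenkel, Sutera and Geurts (2013) expressed the Mean Decrease Impurity (MDI) importance of a variable as a weighted sum of conditional mutual informations. Their theorem concerns finite-valued variables, Shannon entropy, and fully developed totally randomized trees with multiway splits, in the limit of an infinite sample and ensemble. We give a simpler proof under the same conditions. Expected importances do not change when sibling subtrees are made copies of one another. The whole tree then tests the variables in one random order, and the importance of a variable is a single conditional mutual information. Averaging over the order gives the theorem. The companion results on irrelevant variables, pruning and random subspaces follow in a few lines each.

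## 1 Motivation

Forests of randomized trees (Breiman, 2001; Geurts et al., 2006) are often used to rank input variables by their MDI importance. Louppe et al. (2013) identified what this score measures for totally randomized multiway trees on categorical data, in asymptotic conditions. Their theorem reappears in Louppe (2014) and Sutera (2019). Its proof computes the probability that a prescribed node occurs in a tree and tests a prescribed variable. To do so, it multiplies probabilities along an ordered branch, checks that the different orderings of the branch exclude each other, adds them up, and simplifies the factorials. The result turns out not to depend on the values tested along the branch, which allows the nodes to be regrouped.

Two later works are close to ours. Lundberg et al. (2019, Theorem 2) observed that a fixed instance meets the variables of a totally random tree in a random order. They deduced that, for binary features, Saabas' attributions of a prediction converge to SHAP values. Sutera et al. (2021) recognized the formula of Louppe et al. as a Shapley value by comparing coefficients. They also introduced a per-instance MDI and proved an analogous formula for it. These ideas can be combined into a second short proof: split the importance over instances, apply the random-order observation to the entropy differences along each instance's path, and recombine the instances. Instances are treated separately in that argument because they see different orders in the same tree.

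Our contribution is to replace the tree, by linearity of expectation, with one in which all instances see the same order. No node probability is then computed, and no per-instance quantity is needed. The statements proved below are all due to Louppe et al. (2013), and averaging over random orders goes back to Shapley (1953). We claim only the replacement argument, which to our knowledge has not been used for this theorem.

Section 2 gives the definitions. Section 3 states the main theorem and explains its proof, which is given in full in Appendix B. Sections 4 and 5 treat irrelevant variables and variants of the construction.

## 2 Background

### 2.1 Totally randomized trees and oblivious trees

Let $V=\{X_1,\dots,X_p\}$ be the inputs and $Y$ the output. All take finitely many values, and their joint distribution $P$ is arbitrary. A *node* $t$ is an assignment $B=b$ of values to a subset $B\subseteq V$. The variables outside $B$ are *unused* at $t$, and the root is the empty assignment. Splitting $t$ on an unused variable $X_j$ creates one child $(t,X_j=a)$ for each $a$ in the set $\mathcal X_j$ of values of $X_j$.

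A *fully developed totally randomized tree* is grown by splitting each node on an unused variable, drawn uniformly and afresh at that node, until no variable is left.

Given an ordering $\pi$ of $V$, the *oblivious tree* $T_\pi$ splits the root on the first variable of $\pi$, all its children on the second, and so on. Such trees are a classical model (see, e.g., Kohavi and Li, 1995).

### 2.2 MDI variable importances

With Shannon entropy as impurity, splitting $t$ on $X_m$ decreases the impurity by $I(X_m;Y\mid t)$. The importance of $X_m$ in a tree $T$ is therefore

$$
\mathrm{Imp}(X_m,T)=\sum_{t\in T:\ t\text{ is split on }X_m}P(t)\,I(X_m;Y\mid t),\tag{1}
$$

where nodes of probability zero contribute zero. A forest averages this score over $N_T$ independent trees, with $P$ replaced by the empirical distribution of $N$ independent observations. As $N$ and $N_T$ tend to infinity, the average converges almost surely (see Appendix A) to

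$$
\mathrm{Imp}(X_m)=\mathbb E_T\,\mathrm{Imp}(X_m,T).\tag{2}
$$

All statements below concern this limit. Trees are fully developed and totally randomized unless stated otherwise.

## 3 Variable importances derived from a random order

Write $V^{-m}=V\setminus\{X_m\}$, let $\mathcal P_k(V^{-m})$ be the family of its subsets of size $k$, and let $C_p^k=\binom pk$.

**Theorem 1** (Louppe et al., 2013, Theorem 1). *In the setting of Section 2, every $X_m\in V$ satisfies*

$$
\mathrm{Imp}(X_m)=\sum_{k=0}^{p-1}\frac1{C_p^k}\,\frac1{p-k}\sum_{B\in\mathcal P_k(V^{-m})}I(X_m;Y\mid B).\tag{3}
$$

*Proof.* See Appendix B. ∎

**Theorem 2** (Louppe et al., 2013, Theorem 2). *In the same setting,*

$$
\sum_{m=1}^p\mathrm{Imp}(X_m)=I(X_1,\dots,X_p;Y).
$$

*Proof.* See Appendix C. ∎

The score (1) is a sum over nodes, so its expectation does not depend on whether sibling subtrees are independent or identical. Making them identical at every level produces $T_\pi$ for a uniformly random $\pi$. Let $B_\pi$ denote the set of variables that precede $X_m$ in $\pi$. For the tree $T_\pi$, the sum (1) is the definition of $I(X_m;Y\mid B_\pi)$. Hence

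$$
\mathrm{Imp}(X_m)=\mathbb E_\pi\,I(X_m;Y\mid B_\pi).\tag{4}
$$

Here the information is evaluated for each fixed $\pi$ and then averaged. The two fractions in Equation 3 are the probability that $B$ comes first and the probability that $X_m$ then comes next.

As an illustration, let $X_1,X_2,X_3$ be independent fair bits and let $Y=X_2\oplus X_3$. Four trees split the root on $X_1$, and they give $X_2$ the importances $0,\frac12,\frac12,1$. Two of them are oblivious, and these give $I(X_2;Y\mid X_1)=0$ and $I(X_2;Y\mid X_1,X_3)=1$. The replacement changes the distribution of the score but keeps its mean.

## 4 Importances of relevant and irrelevant variables

A variable $X_i$ is *irrelevant* with respect to $V$ if $I(X_i;Y\mid B)=0$ for every $B\subseteq V$, and *relevant* otherwise (Kohavi and John, 1997). The setting remains that of Section 2.

**Theorem 3** (Louppe et al., 2013, Theorem 3). *A variable $X_i\in V$ has importance zero exactly when it is irrelevant with respect to $V$.*

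*Proof.* See Appendix D. ∎

**Theorem 4** (Louppe et al., 2013, Lemma 4 and Theorem 5). *Let $W\subseteq V$ contain all variables that are relevant with respect to $V$. Each $X_m\in W$ has the same importance whether the trees are grown on $V$ or on $W$.*

*Proof.* See Appendix E. ∎

Taking $|V\setminus W|=1$ gives their Lemma 4, and taking $W$ to be the set of relevant variables gives their Theorem 5. In game theory, this invariance is known as the null player out property (Derks and Haller, 1999). With Equation 4 it needs no binomial identity, because deleting variables from a uniformly random order leaves a uniformly random order.

## 5 Pruning and random subspaces

Fix $1\le q\le p$, and keep the other assumptions of Section 2.

**Proposition 5** (Louppe et al., 2013, Proposition 6). *If the trees are stopped at depth $q$, the importance of $X_m$ is given by the terms $k=0,\dots,q-1$ of Equation 3.*

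*Proof.* See Appendix F. ∎

**Proposition 6** (Louppe et al., 2013, Proposition 7). *The importances of Proposition 5 are also obtained when each tree is fully developed on its own uniformly drawn subset of $q$ variables.*

*Proof.* See Appendix G. ∎

## 6 Conclusions

For finite-valued variables and multiway splits, a totally randomized tree and an oblivious tree with a uniformly random order have the same expected MDI importances. This reduces the decomposition of Louppe et al. (2013) to the definition of conditional mutual information. The argument uses no special property of entropy (see Appendix H). It does use total randomization: when splits are selected by their scores, sibling subtrees may follow different distributions, and one can no longer be replaced by a copy of another.

## References

Breiman, L. (2001). Random forests. *Machine Learning*, 45:5–32.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd edition. Wiley.

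Derks, J. and Haller, H. (1999). Null players out? Linear values for games with variable supports. *International Game Theory Review*, 1:301–314.

Geurts, P., Ernst, D., and Wehenkel, L. (2006). Extremely randomized trees. *Machine Learning*, 63:3–42.

Kohavi, R. and John, G. H. (1997). Wrappers for feature subset selection. *Artificial Intelligence*, 97:273–324.

Kohavi, R. and Li, C.-H. (1995). Oblivious decision trees, graphs, and top-down pruning. In *Proceedings of IJCAI*.

Louppe, G. (2014). *Understanding Random Forests: From Theory to Practice*. PhD thesis, University of Liège. arXiv:1407.7502.

Louppe, G., Wehenkel, L., Sutera, A., and Geurts, P. (2013). Understanding variable importances in forests of randomized trees. In *Advances in Neural Information Processing Systems 26*, pages 431–439, and supplementary material.

Lundberg, S. M., Erion, G., Chen, H., et al. (2019). Explainable AI for trees: From local explanations to global understanding. arXiv:1905.04610.

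Shapley, L. S. (1953). A value for $n$-person games. In *Contributions to the Theory of Games II*, pages 307–317. Princeton University Press.

Sutera, A. (2019). *Importance Measures Derived from Random Forests: Characterisation and Extension*. PhD thesis, University of Liège. arXiv:2106.09473.

Sutera, A., Louppe, G., Huynh-Thu, V. A., Wehenkel, L., and Geurts, P. (2021). From global to local MDI variable importances for random forests and when they are Shapley values. In *Advances in Neural Information Processing Systems 34*. arXiv:2111.02218.

## A Notations, and the asymptotic importance

We use the standard definitions of information theory (Cover and Thomas, 2006). In particular,

$$
I(X_m;Y\mid B)=\sum_bP(B=b)\,I(X_m;Y\mid B=b).\tag{5}
$$

This quantity is non-negative and equals $H(Y\mid B)-H(Y\mid B\cup\{X_m\})$. It vanishes when $X_m\in B$.

For completeness, we justify the limit in Equation 2, which is also the starting point of the original proof. There are finitely many possible trees. The forest's score is the sum of their scores (1), evaluated at the empirical distribution and weighted by their frequencies in the forest. By the strong law of large numbers, the frequencies converge almost surely to the probabilities of the trees, and the empirical distribution converges almost surely to $P$. Each term of (1) is continuous in $P$, including where $P(t)=0$, because $0\le I(X_m;Y\mid t)\le\log_2|\mathcal X_m|$. Equation 2 follows, however $N$ and $N_T$ tend to infinity.

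## B Proof of Theorem 1

*Proof.* Fix $X_m$, and let $c(t,X_j)$ be the contribution to (1) of a split of $t$ on $X_j$. Thus $c(t,X_j)=P(t)I(X_m;Y\mid t)$ if $j=m$, and it is zero otherwise.

For a node $t$ whose set of unused variables is $U$, let $F(t)$ be the expected total contribution of a totally randomized tree grown from $t$. Then $F(t)=0$ if $U$ is empty. Otherwise, conditioning on the first split and using linearity of expectation,

$$
F(t)=\frac1{|U|}\sum_{X_j\in U}\Big[c(t,X_j)+\sum_{a\in\mathcal X_j}F(t,X_j=a)\Big].\tag{6}
$$

The same recursion holds for the oblivious tree grown from $t$ with a uniformly random order of $U$. Indeed, its first variable is uniform, and given that variable, each child carries an oblivious tree with a uniformly random order of the remaining ones. The recursion determines $F$ from the leaves up, so the two expectations agree at the root:

$$
\mathrm{Imp}(X_m)=\mathbb E_\pi\,\mathrm{Imp}(X_m,T_\pi).
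$$

The nodes of $T_\pi$ that are split on $X_m$ are exactly the assignments $B_\pi=b$. By the definition (5), $\mathrm{Imp}(X_m,T_\pi)=I(X_m;Y\mid B_\pi)$, which proves Equation 4.

Finally, let $B\in\mathcal P_k(V^{-m})$. By symmetry, the first $k$ variables of $\pi$ form the set $B$ with probability $1/C_p^k$. Given this, the next one is $X_m$ with probability $1/(p-k)$. The product is the probability that $B_\pi=B$, so Equation 4 is Equation 3. ∎

## C Proof of Theorem 2

*Proof.* In $T_\pi$, the importance of each variable is the decrease in the conditional entropy of $Y$ when that variable joins its predecessors. These decreases telescope to $H(Y)-H(Y\mid V)=I(X_1,\dots,X_p;Y)$. Now average over $\pi$. ∎

## D Proof of Theorem 3

*Proof.* This argument is the original one. Equation 3 gives a positive weight to each of the non-negative terms $I(X_i;Y\mid B)$ with $B\subseteq V^{-i}$. The sum is zero exactly when all of them are. For sets $B$ containing $X_i$, the equality $I(X_i;Y\mid B)=0$ always holds. ∎

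## E Proof of Theorem 4

*Proof.* Deleting an irrelevant variable from a set $S\subseteq V$ leaves $H(Y\mid S)$ unchanged. Deleting the variables of $S\setminus W$ one at a time therefore gives $H(Y\mid S)=H(Y\mid S\cap W)$. For $X_m\in W$, apply this to $S=B_\pi$ and to $S=B_\pi\cup\{X_m\}$, and subtract:

$$
I(X_m;Y\mid B_\pi)=I(X_m;Y\mid B_\pi\cap W).
$$

The order that $\pi$ induces on $W$ is uniform, and $B_\pi\cap W$ is the set of predecessors of $X_m$ in that order. By Equation 4, the expectations of the two sides are the importances on $V$ and on $W$. ∎

## F Proof of Proposition 5

*Proof.* The comparison through Equation 6 holds for any function $c$. Set $c(t,\cdot)=0$ at nodes that assign $q$ or more variables. The tree $T_\pi$ then scores $I(X_m;Y\mid B_\pi)$ if $|B_\pi|<q$, and zero otherwise. Averaging retains exactly the terms $k<q$ of Equation 3. ∎

## G Proof of Proposition 6

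*Proof.* Condition on the drawn subset and apply Equation 4 within it. The importance is thus the mean of the following score: draw $q$ variables uniformly, order them uniformly, and record the information between $X_m$ and $Y$ given the predecessors of $X_m$, or zero if $X_m$ was not drawn. This ordered list has the same distribution as the first $q$ entries of a uniform ordering of $V$. The score therefore has the same distribution as the one in Appendix F. ∎

## H Generalization to other impurity measures

The population-level extension in Appendix I of Louppe et al. (2013) follows in the same way. Keep the inputs finite-valued, and let $i(Y\mid t)$ be any real-valued impurity determined by the conditional distribution of $Y$ at $t$. Examples are the Gini index and, for a square-integrable real output, the variance. Put

$$
i(Y\mid B)=\sum_bP(B=b)\,i(Y\mid B=b),\qquad G(Y;X_m\mid B)=i(Y\mid B)-i(Y\mid B\cup\{X_m\}).
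$$

Define importances by Equations 1 and 2, with the decrease of $i$ at $t$ in place of $I(X_m;Y\mid t)$. Call $X_j$ irrelevant if $G(Y;X_j\mid B)=0$ for every $B\subseteq V$.

Summing the weighted impurity decreases over the level of $T_\pi$ that is split on $X_m$ gives $G(Y;X_m\mid B_\pi)$. Since Equation 6 holds for any $c$,

$$
\mathrm{Imp}(X_m)=\mathbb E_\pi\,G(Y;X_m\mid B_\pi).
$$

The proofs of Theorems 1, 2 and 4 and of Propositions 5 and 6 now apply with $i$ in place of $H$ and $G$ in place of $I$. The total in Theorem 2 becomes $i(Y)-i(Y\mid V)$. Theorem 3 also carries over, provided that all the quantities $G(Y;X_m\mid B)$ are non-negative.
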